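# Irreversibility Sets the Number of Training Rounds in Multi-Turn Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy search by dynamic programming learns an $H$-turn refinement policy in $H$ sequential training rounds, whereas practical methods use a few rounds of short rollouts. We determine when this shortcut is possible for learners that train by estimating expected returns. The deciding quantity is the *irreversibility* $\kappa$ of the base model: the Hellinger distance between the law of a (draft, revision) pair and the law of the swapped pair. With single-policy coverage $C$, rollouts of $m$ turns and regression error $1/\mathrm{poly}(n)$, the minimax number of rounds needed to come within $\varepsilon$ of the comparator's accuracy is, up to absolute constants,

$$1+H\sqrt{\frac C\varepsilon}\left(\frac{\kappa}{\log n}+\frac1{\sqrt{m\log n}}\right).$$

The upper bound holds for every base model. The lower bound holds when $\kappa^2\le\varepsilon/C$ and $m\ge(C/\varepsilon)\log n$. Under a pointwise bound on irreversibility, the same dependence on $H$ and $m$ suffices to match the comparator's number of turns. Finally, one classifier that predicts which of two answers came first can reduce the number of rounds from $\Omega(H/\log H)$ to $\mathrm{polylog}(H)$.

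## 1 Introduction

A language model can spend test-time computation by having an actor revise its latest answer in response to a critic. Yuan and Xie (2025) train such a system with DPSDP, a variant of policy search by dynamic programming (PSDP; Bagnell et al., 2003). They prove that it competes with any policy covered by the base model.

Their theorem concerns an algorithm that trains the turns one at a time, from last to first, using rollouts to the end of the conversation. The algorithm they run uses one round of base-model rollouts with one refinement step, and is then deployed for many turns. They support this simplification with experiments and suggest iterative training as a next step. This leaves a basic question: *how many sequential rounds, with rollouts of what length, does an $H$-turn refiner need?*

Standard analyses under single-policy coverage use a number of rounds at least linear in $H$. We show that the answer depends on how well a draft can be told apart from its revision.

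**Contribution.** We prove three groups of results.

1. **A sharp law for accuracy.** Repeated conditioning on success achieves the bound in the abstract (Theorem 1). No learner based on policy evaluation does better, even with arbitrary policies, shaped rewards and parallel queries (Theorem 4).
2. **The DPSDP objective.** Let $\bar\kappa\le1$ bound the log-ratio between the probabilities of a revision and its reversal. For constant $C$ and $\varepsilon$, matching the comparator's number of correct answers takes $\widetilde\Theta(1+\bar\kappa H+H/\sqrt m)$ rounds (Theorems 2 and 4).
3. **A way around the barrier.** With one order classifier, $\widetilde O(1+R+H/\sqrt m)$ rounds suffice for any base model, where $R$ counts the comparator's one-way moves (Theorem 3). Our hard instances have $R=0$.

## 2 Problem Setup and Preliminaries

**Refinement as a Markov Decision Process.** A state $y$ in a finite set $\mathcal Y$ consists of a problem and its latest answer. The learner knows the set $G\subseteq\mathcal Y$ of correct states. One turn of critique and revision by the base model is a Markov kernel $P$.

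Test episodes start from a distribution $\rho$, and training rollouts start from a distribution $\mu$. As with the baseline distribution of PSDP, the deployed policy cannot sample from $\mu$. The law of a one-step training pair is

$$M(y,z)=\mu(y)P(y,z).$$

We consider two objectives. The *accuracy* of a policy is the probability that its last answer is correct. The DPSDP objective is $\mathcal J(\pi)=\mathbb E_\pi\sum_{h<H}\mathbb I[y_h\in G]$.

**Policies.** A turn of a policy is specified by nonnegative weights $w_1,w_0$ for accepting a proposal and for keeping the current answer:

$$\pi(y,\cdot)\ \propto\ \sum_zP(y,z)\big[w_1(y,z)\mathbb I_z+w_0(y,z)\mathbb I_y\big].$$

We require $\zeta\le w_0+w_1\le1$, where $\zeta>0$ may depend on all parameters except $|\mathcal Y|$. This includes the base model, keeping the answer, and exponential tilts of the kind used by DPSDP. A policy is a sequence of such turns, which may be chosen after seeing the initial state.

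**Training Rounds.** The learner accesses $P$ through *evaluation queries*. A query consists of a policy with $t\le m$ turns and rewards $r_k:\mathcal Y^2\to[-1,1]$. It returns estimates $\widehat V_i$ of the functions

$$V_i(y)=\mathbb E\Big[\sum_{k=i+1}^t r_k(y_{k-1},y_k)\,\Big|\,y_i=y\Big].$$

A *round* is a batch of at most $n$ queries, chosen using the answers from earlier rounds. This abstracts the regression step in PSDP, approximate policy iteration and fitted value iteration. Our algorithms use one query per round.

**Irreversibility.** Define

$$\kappa^2=\frac12\sum_{y,z}\Big(\sqrt{M(y,z)}-\sqrt{M(z,y)}\Big)^2,\qquad \bar\kappa=\max_{M(y,z)>0}\log\frac{M(y,z)}{M(z,y)}.$$

Every base model has $\kappa\le1$, while $\bar\kappa$ may be infinite.

## 3 PSFE: Policy Search by Frontier Expansion

### 3.1 Algorithm Development

PSDP extends the solved part of the problem by one turn per round. PSFE instead maintains a set $S_j$ of solved states. It adds every state from which an exploration policy reaches $S_j$ with inverse-polynomial probability. Conditioning on that event makes it nearly certain, because the actor and critic together control the transition.

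Throughout, $0<\varepsilon\le1/32$, $C\ge4$, and

$$n\ge\max\{m,(100CH/\varepsilon)^4\},\qquad \delta=n^{-20}.$$

Exponents are not optimized. The learner knows the parameters in the bound it is asked to achieve. Cases (U) and (D) below refer to Assumption 2.

**Algorithm 1 (PSFE).** Set $S_0=G$ and let $\pi_0$ be the empty policy. For $j=0,1,\dots$:

1. Choose an exploration policy $\sigma_j$ of at most $m$ turns that keeps its answer on $S_j$.
2. Under (U), set $\sigma=\sigma_j$ and $A=S_j$. Under (D), let $\sigma$ be $\sigma_j$ followed by $\pi_j$, and set $A=G$.
3. Estimate $W_i(y)=\Pr_\sigma(\text{end in }A\mid y_i=y)$. Let $\widetilde W_i$ be the estimate $\widehat W_i$ clipped to $[\delta,1]$.
4. Reweight turn $i$ of $\sigma$ by $\widetilde W_i$ of the resulting state. Under (D), this policy is $\pi_{j+1}$. Under (U), append $\pi_j$ to obtain $\pi_{j+1}$.
5. Set $S_{j+1}=S_j\cup\{\widehat W_0\ge n^{-6}\}$.

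### 3.2 Algorithm Analysis

The comparator $\pi^\star$ is any process $y_0\sim\rho,y_1,\dots$. Let $\tau$ be its first time in $G$, and write $\mathbb E^\star$ for expectation restricted to the event $\{\tau\le H\}$.

**Assumption 1 (Coverage).** For every $f\ge0$,

$$\mathbb E^\star\sum_{h<\tau}f(y_h,y_{h+1})\le CH\,\mathbb E_M f.$$

The coverage assumption of Yuan and Xie implies this with $C=C_{\mathcal S}^\star C_{\mathcal A}$, when $\mu$ averages the base model's answer distributions over $H$ turns.

**Assumption 2 (Value learning).** One of the following holds.

- **(U) Uniform.** Every estimate satisfies $|\widehat V_i-V_i|\le\delta$ at all states.
- **(D) In-distribution.** Every estimate satisfies $\mathbb E(\widehat V_i-V_i)^2(y_i)\le\delta^2$ along the query's own rollouts from $\mu$. In this case a rollout may continue with the already trained policy after its $m$ turns.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $m\ge5\log n$ and $K\le n$. Let $\sigma_j$ follow $P$ for $m$ turns, stopping on $S_j$. After $K$ rounds, the $Km$-turn policy $\pi_K$ has accuracy at least*

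$$\Pr\nolimits_{\pi^\star}(\tau\le H)-\frac{CH^2}{K^2}\left(\frac{24\,\kappa^2}{\log^2n}+\frac{68}{m\log n}\right)-\frac1n.$$

No mixing, stationarity or reversibility is assumed. The proof follows the logarithm of a discounted probability of reaching $S_j$. In every round, this function rises by order $\log n$ along each comparator path that remains unsolved. Yet its mean squared rise under $M$, summed over *all* rounds, is only $O(\kappa^2+m^{-1}\log n)$. All proofs are in Appendix B.

### 3.3 Matching the Number of Turns

The policy in Theorem 1 may take much longer than the comparator. To compete in $\mathcal J$, we change the exploration policy. For a length scale $\ell$ and small $\beta,\omega>0$, define

$$\nabla f(y,z)=\ell\,(f(z)-f(y)),\qquad \operatorname{div}g(y)=\ell\sum_zP(y,z)g(y,z),$$

$$\psi(x)=x-(1-\omega)\operatorname{clip}(x),$$

where clip projects onto $[-1,1]$. Given the solved set $S$, we solve

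$$\operatorname{div}\psi(\nabla u)=\beta u\ \text{ outside }S,\qquad u=1\ \text{ on }S.\tag{1}$$

This takes a sequence of base-model evaluations with shaped rewards. We then explore with the kernel proportional to $P(y,z)\,\psi(\nabla u(y,z))_+$. With constant probability, it reaches $S$ in about $\ell$ turns from almost every state where $u\ge1/n$.

Write $\Lambda=(C\varepsilon^{-1}\log n)^4$.

**Theorem 2.** *Under Assumptions 1 and 2, there is a learner that uses*

$$O\big(\Lambda\,(1+\bar\kappa H+H/\sqrt m)\big)$$

*rounds and returns $\widehat\pi$ with $\mathcal J(\pi^\star)-\mathcal J(\widehat\pi)\le12\varepsilon H$.*

### 3.4 Removing Irreversibility with One Classifier

Shuffle a training pair and ask which answer came first. The correct posterior is

$$a(y,z)=\frac{M(y,z)}{M(y,z)+M(z,y)}.$$

An *order query* returns $\widehat a$ with $|\widehat a-a|\le\delta$ wherever $a$ is defined. This learning problem uses no rewards and only one-step data. We use its answer as a Metropolis filter.

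Call a move $(y,z)$ *one-way* if $M(z,y)<M(y,z)/4$. Let $R$ be the $\mathbb E^\star$-expected number of one-way moves before $\tau$. Each such pair contributes at least $M(y,z)/4$ to $\kappa^2$, so $R\le4CH\kappa^2$.

**Theorem 3.** *Under Assumptions 1 and 2, for any base model, one order query and*

$$O\big(\Lambda\,(1+R+H/\sqrt m)\big)$$

*rounds suffice to return $\widehat\pi$ with $\mathcal J(\pi^\star)-\mathcal J(\widehat\pi)\le12\varepsilon H$.*

## 4 Lower Bound and Discussion

### 4.1 Main Result

**Theorem 4.** *Let $H$ be a multiple of $8$, $m\ge(C/\varepsilon)\log n$ and $\eta\in[0,1/2]$. Suppose*

$$1\le K\le\frac{H}{520\log n}\max\left\{\eta,\sqrt{\frac{C\log n}{128\,\varepsilon m}}\right\}.$$

*For every randomized $K$-round learner, there is an instance satisfying Assumptions 1 and 2(U), with $\kappa^2\le64\eta^2\varepsilon/C$ and $\bar\kappa\le3\eta$, on which:*

- *the comparator always succeeds within $H$ turns, and $R=0$;*
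- *the learned policy succeeds within $\max\{H,Km\}$ turns with probability at most $1-2\varepsilon$;*
- *$\mathcal J(\pi^\star)-\mathbb E\,\mathcal J(\widehat\pi)\ge\varepsilon H$.*

Taking $\eta=\kappa\sqrt{C/(64\varepsilon)}$ and comparing with Theorem 1 gives the sharp law.

**Corollary 1.** *Let $H$ and $m$ be as in Theorem 4 and let $\kappa^2\le\varepsilon/C$. Consider all instances with irreversibility at most $\kappa$ that satisfy Assumptions 1 and 2(U). The least $K\ge1$ for which $K$ rounds yield a $Km$-turn policy within $\varepsilon$ of the comparator's accuracy is*

$$\Theta\left(1+H\sqrt{\frac C\varepsilon}\Big(\frac\kappa{\log n}+\frac1{\sqrt{m\log n}}\Big)\right).$$

### 4.2 Discussion

Here $C$ and $\varepsilon$ are constants and $n=\mathrm{poly}(H)$.

**One Round vs. Many Rounds.** For constant $\eta$, the backward loop of DPSDP is necessary up to a logarithm. Poor coverage is not the cause. With $\varepsilon=1/32$ and $C=4$, the comparator's state and action ratios against the base model are at most $4$ at every turn.

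**Training Horizon vs. Test Horizon.** Under (U), $K$ rounds of $m$-turn rollouts support comparators of length about $K\min\{\sqrt m,1/\kappa\}$, and no longer in the worst case. For reversible data and $m=H$, the complexity for $\mathcal J$ is $\widetilde\Theta(\sqrt H)$. An order query does not improve this, since $a\equiv1/2$ when $\eta=0$.

**Evaluation vs. Order Classification.** Take $m=H^2$ and instances with $R=0$. Evaluation alone needs $\Omega(H/\log H)$ rounds in the worst case. With one order query, $O(\log^4H)$ rounds suffice.

**When Irreversibility Is Small.** Suppose $P$ satisfies detailed balance with respect to some $\nu$. Song et al. (2025) report evidence of this for LLM agents. Let $\mu$ be the law of the base answer after a geometric number of turns with mean $T$, started from $\rho$. Then $\mu-\mu P=(\rho-\mu)/T$, so

$$2\kappa^2\le\mathrm{KL}(M\|M^\top)=\frac1T\sum_y(\rho-\mu)(y)\log\frac{\mu(y)}{\nu(y)}\le\frac{\mathrm{KL}(\rho\|\nu)}T.$$

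## 5 Conclusion and Future Research Direction

For learners based on policy evaluation, irreversibility and rollout length determine how much of the dynamic programming loop can be skipped.

Several questions remain open. We do not know whether $\kappa$ can replace $\bar\kappa$ in Theorem 2. Our policies depend on the turn index, and our upper bounds do not cover feedback that the learner cannot reweight. The lower bound is an oracle bound, so it does not apply to methods that exploit the structure of a particular function class.

## References

- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Bagnell, Kakade, Ng, Schneider (2003). Policy search by dynamic programming. *NeurIPS*.
- Brun, Sun (2026). On the convergence of success conditioning for policy optimization. arXiv:2610.03642.
- Cameron, Vanden-Eijnden (2014). Flows in complex networks. *J. Stat. Phys.*
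- Cao, Yuan, Xie (2026). Anatomy of off-policy policy gradient. arXiv:2610.25725.
- Carne (1985). A transmutation formula for Markov chains. *Bull. Sci. Math.*
- Christiano, Kelner, Mądry, Spielman, Teng (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*.
- Donsker, Varadhan (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *CPAM*.
- Florensa, Held, Wulfmeier, Zhang, Abbeel (2017). Reverse curriculum generation for reinforcement learning. *CoRL*.
- Goyal, Grand-Clément (2019). A first-order approach to accelerated value iteration. arXiv:1905.09963.
- Grinsztajn, Ferret, Pietquin, Preux, Geist (2021). There is no turning back. *NeurIPS*.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Huang, Chen, Zhao, Qin, Jiang, Liu (2022). Towards deployment-efficient reinforcement learning. *ICLR*.
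- Kong et al. (2026). Learning to plan from random exploration. arXiv:2609.38383.
- Laidlaw, Russell, Dragan (2023). Bridging RL theory and practice with the effective horizon. *NeurIPS*.
- Moser (1961). On Harnack's theorem for elliptic differential equations. *CPAM*.
- Neklyudov, Egorov, Vetrov (2019). The implicit Metropolis–Hastings algorithm. *NeurIPS*.
- Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*.
- Russo (2026). Success conditioning as policy improvement. arXiv:2601.18175.
- Scherrer (2014). Approximate policy iteration schemes: a comparison. *ICML*.
- Song, Cao, Luo, Zhu (2025). Detailed balance in large-language-model-driven agents. arXiv:2512.10047.
- Strehl, Littman (2008). An analysis of model-based interval estimation for Markov decision processes. *JCSS*.
- Yuan, Xie (2025). Reinforce LLM reasoning through multi-agent reflection. *ICML*.
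- Zarantonello (1960). Solving functional equations by contractive averaging. MRC technical report.

# Appendix

## A Related Work

**Rounds of Policy Improvement.** The guarantees of Bagnell et al. (2003), Scherrer (2014), Agarwal et al. (2021) and Yuan and Xie (2025) use at least linearly many stages in the horizon. Huang et al. (2022) lower-bound the number of deployments needed for exploration, whereas we assume coverage. Goyal and Grand-Clément (2019) obtain a square-root acceleration for evaluating a fixed reversible policy. Our results concern control, and our comparator need not be reversible.

**Learning from the Base Policy.** Laidlaw et al. (2023) observe that a few backups from a random policy's values often suffice. Kong et al. (2026) note that ascending an *exact* discounted value reaches the goal. Theorem 4 shows what changes at polynomial precision. Cao et al. (2026) obtain single-batch guarantees by optimizing a trajectory-level loss over a realizable class, which lies outside our query model.

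**Sources of Techniques.**

- Step 4 of PSFE is an approximate Doob transform, studied as success conditioning by Russo (2026) and Brun and Sun (2026). Growing a solved set outward from the goal appears in Florensa et al. (2017).
- The logarithmic estimate adapts ideas of Moser (1961) and Donsker and Varadhan (1975). The additional step is to charge each pair's asymmetry to a single round.
- Section 3.3 draws on electrical-flow methods (Christiano et al., 2011), current-following chains (Cameron and Vanden-Eijnden, 2014) and the iteration of Zarantonello (1960). Lemma 3 is in the spirit of the Carne–Varopoulos bound (Carne, 1985).
- Grinsztajn et al. (2021) use order classifiers in RL. Neklyudov et al. (2019) use classifiers as Metropolis filters.
- The lower bound combines a RiverSwim chain (Strehl and Littman, 2008) with round-by-round hiding in the style of Nemirovski (1994).

## B Theoretical Proofs

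### B.1 Proof of Theorem 1

We use the following lemma, proved in Section B.4.

**Lemma 1 (Expansion).** *Run at most $n$ iterations of Algorithm 1. There is a set $N$, disjoint from $G$ and with $\mu(N)\le n^{-6}$, such that for all $j$ and all $y\notin N$:*

1. *if $y\in S_j$, then $\pi_j$ started at $y$ ends in $G$ with probability at least $1-n^{-3}$;*
2. *if $\sigma_j$ started at $y$ ends in $S_j\setminus N$ with probability at least $n^{-5}$, then $y\in S_{j+1}$.*

Call $(y,z)$ *thin* if $y\notin S_{j+1}\cup N$ and $z\in S_j\setminus N$ for some iteration $j$ that explores with $P$. For such $y$, part 2 gives $P(y,S_j\setminus N)<n^{-5}$. Hence the thin pairs have total $M$-mass at most $n^{-4}$.

**Step 1: Potentials.** Put $p=n^{-2}$ and choose $\gamma$ with $\gamma^m=p^2/2$. Since $m\ge5\log n$,

$$\lambda:=1/\gamma-1\le10m^{-1}\log n\le2.$$

Let $T$ be the base chain's hitting time of $S_j$, and define

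$$u_j(y)=\mathbb E_y\big[\gamma^T\,\mathbb I[T<\infty,\ y_T\notin N]\big],\qquad x_j(y,z)=\log\frac{u_j(z)+p}{u_j(y)+p}.$$

Then $u_j=1$ on $A_j:=S_j\setminus N$, and $Pu_j=(1+\lambda)u_j$ outside $S_j$. The policy $\sigma_j$ ends in $A_j$ with probability at least $u_j(y)-\gamma^m$. Lemma 1 therefore gives

$$u_j<p^2\quad\text{outside }S_{j+1}\cup N.\tag{2}$$

**Step 2: An energy bound over all rounds.** We claim that

$$\sum_{j<K}\mathbb E_M(x_j)_+^2\le12\kappa^2+34m^{-1}\log n.\tag{3}$$

Fix $j$. By (2),

$$\begin{aligned}\sum_{y\notin A_j}\sum_zM(y,z)\big(e^{x_j(y,z)}-1\big)&=\sum_{y\notin A_j}\mu(y)\frac{Pu_j(y)-u_j(y)}{u_j(y)+p}\\&\le\lambda\big(\mu(S_{j+1}\setminus S_j)+p+\mu(N)\big)+\frac{\mu(N)}p.\end{aligned}\tag{4}$$

Group the left side by pairs $(y,z)$ with $x=x_j(y,z)>0$. Such a pair always has $y\notin A_j$. Write $a^2=M(y,z)$, $b^2=M(z,y)$ and $s=1-e^{-x}$.

If $z\in A_j$, the pair contributes $a^2(e^x-1)\ge a^2x^2/2$. Otherwise its reversal also appears, and together they contribute

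$$a^2(e^x-1)-b^2s=a^2s^2e^x-s(b^2-a^2).$$

We have $s^2e^x=4\sinh^2(x/2)\ge x^2$, and

$$s(b^2-a^2)=2sa(b-a)+s(b-a)^2\le\tfrac12a^2s^2+3(a-b)^2.$$

The contribution is thus at least $\frac12a^2x^2-\min\{3(a-b)^2,\ sb^2\}$.

Use the first entry of the minimum when $z\in S_{j+1}\setminus S_j$. Each $z$ satisfies this for at most one $j$, so these losses total at most $6\kappa^2$ over all rounds.

Use the second entry otherwise. Then either $z\in N$, or $s\le u_j(z)/p\le p$ by (2). These losses total at most $\mu(N)+p$ per round.

Summing (4) over $j$ gives $\frac12\sum_j\mathbb E_M(x_j)_+^2\le6\kappa^2+\lambda+7Kp$. Since $Kp\le1/m$, this proves (3).

**Step 3: Comparator paths.** Take a path with $\tau\le H$ that avoids $N$ and all thin pairs, and suppose $y_0\notin S_K$. For every $j<K$, we have $u_j(y_0)<p^2$ and $u_j(y_\tau)=1$. Hence

$$\sum_{j<K}\sum_{h<\tau}x_j(y_h,y_{h+1})\ge2K\log n.$$

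Fix a move $(y,z)$ of the path, and let $i$ be the first index with $z\in S_i$, or $\infty$ if there is none.

- If $j<i-1$, then $x_j(y,z)\le p$ by (2).
- If $j>i$, then $y\in S_j$ because the move is not thin, so $x_j(y,z)\le0$.

At most $2H$ terms remain, and they sum to at least $2K\log n-KHp\ge K\log n$. By Cauchy–Schwarz,

$$\sum_{j<K}\sum_{h<\tau}(x_j)_+^2(y_h,y_{h+1})\ge\frac{K^2\log^2n}{2H}.$$

By Assumption 1, (3) and Markov's inequality, such paths have probability at most

$$\frac{2CH^2\,(12\kappa^2+34m^{-1}\log n)}{K^2\log^2n}.$$

Successful paths that meet $N$ or a thin pair have probability at most $2CHn^{-4}$. Every other successful path starts in $S_K\setminus N$, where Lemma 1 applies. ∎

### B.2 Proofs of Theorems 2 and 3

A *filtered kernel* $P'$ proposes from $P$, accepts with a known probability $\alpha(y,z)$, and otherwise keeps its answer. Weights $(w_1,w_0)$ for $P'$ correspond to the admissible weights

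$$\big(\alpha w_1,\ \ \alpha w_0+(1-\alpha)(w_0+w_1)(y,y)\big)$$

for $P$. The learner can therefore query policies built on $P'$.

**Proposition 1.** *Let $P'$ be a filtered kernel with pair law $M'$ and pointwise irreversibility $\bar\kappa'$. Call a pair blocked if $M'(y,z)<M(y,z)/8$. Let $R'$ bound the $\mathbb E^\star$-expected number of blocked moves before $\tau$. Under Assumptions 1 and 2, $O(\Lambda(1+R'+\bar\kappa'H+H/\sqrt m))$ rounds suffice for $\mathcal J(\pi^\star)-\mathcal J(\widehat\pi)\le12\varepsilon H$.*

Theorem 2 is the case $P'=P$.

For Theorem 3, set $\alpha(y,z)=\min\{1,\widehat a(z,y)/\widehat a(y,z)\}$ if both estimates are at least $n^{-10}$, and $\alpha(y,z)=0$ otherwise. On retained pairs with $y\ne z$, $M'$ equals a symmetric function times $a/\widehat a$. This ratio lies in $[1-n^{-10},1+n^{-10}]$, so $\bar\kappa'\le3n^{-10}$.

A retained pair that is not one-way has $\alpha\ge1/8$. A discarded pair that is not one-way has $a(y,z)\le2n^{-10}$, and such pairs have total $M$-mass at most $4n^{-10}$. We may therefore take $R'=R+1$, which gives Theorem 3.

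**Proof of Proposition 1.** Set

$$\beta=\frac\varepsilon{80C},\qquad\omega=\frac{\beta\varepsilon^2}{256\log^2n},\qquad\ell_0=\min\left\{\frac{\varepsilon H}{1+R'},\ \frac{\sqrt\beta}{\bar\kappa'},\ \sqrt{\frac{\beta m}{50\log n}}\right\}.$$

Let $\ell=\lfloor\ell_0\rfloor$ and $t=\lfloor(1+3\varepsilon)\ell\rfloor$. The deployed policy will find the first solved set containing $y_0$, run the corresponding policy, and then keep its answer.

Suppose first that $\ell<2\varepsilon^{-1}\log n$. Run $H$ iterations of Algorithm 1, each exploring with one turn of $P$. This is within the round budget, because $H\le3\varepsilon^{-1}\log n\cdot H/\ell_0$. Every comparator path avoiding $N$ and the thin pairs has $y_{\tau-j}\in S_j$, so Lemma 1 gives the claim.

Assume from now on that $\varepsilon\ell\ge2\log n$. In Lemmas 2–4 and their proofs, $P$, $M$, $\bar\kappa$ and div refer to the filtered kernel. We work on the support of $\mu$, which this kernel preserves. Norms are $L^2(\mu)$ on states and $L^2(M)$ on pairs.

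**Lemma 2 (Computing the potential).** *Equation (1) has a solution $u$ with values in $[0,1]$. In $O(\omega^{-1}\log n)$ rounds, the learner finds $\widehat u$ with $\|\nabla\widehat u-\nabla u\|\le10\ell\delta/\omega$.*

Put $\widehat g=\min\{\ell,\psi(\nabla\widehat u)_+\}$. Let $\widehat\sigma$ keep its answer on $S$, and elsewhere use the kernel proportional to $P(y,\cdot)\widehat g(y,\cdot)+\delta\,\mathbb I_y$. Define

$$U=\{y\notin S:u(y)\ge1/n\}.$$

**Lemma 3 (Short paths).** *Let $\mu(N)\le n^{-6}$. From every $y\in U$ outside a set of $\mu$-mass at most $12n^{-4}$, the policy $\widehat\sigma$ is in $S\setminus N$ after $t$ turns with probability at least $1/2$.*

**Lemma 4 (Small excess slope).** $\ \mathbb E_M(|\nabla u|-1)_+\le5\beta\,(\mu(U)+\ell/n).$

Run $B=\lceil H/(t+1)\rceil$ phases. Each phase computes $\widehat u$ and then performs two iterations of Algorithm 1. The first explores with $t$ turns of $\widehat\sigma$, and the second with one unfiltered base turn. This takes $O(\omega^{-1}\log n\cdot H/\ell)$ rounds in total, as required.

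Index the solved sets by phase. Let $N'$ be the union of $N$ and the exceptional sets from Lemma 3. Then $\mu(N')\le n^{-3}$, and Lemma 1 gives

$$U_j\subseteq(S_{j+1}\setminus S_j)\cup N'.\tag{5}$$

Consequently $\sum_j(\mu(U_j)+\ell/n)\le2$.

For a comparator path, let $\Phi_j$ be the sum of $(|\nabla u_j|-1)_+$ over its unblocked moves, and let $\Phi=\sum_j\Phi_j$. Assumption 1 and Lemma 4 give

$$\mathbb E^\star\Phi\le8CH\cdot10\beta=\varepsilon H.$$

Take a successful path that avoids $N'$ and all thin pairs, and has $r$ blocked moves. Let $i_j$ be its first time in $S_j$. Call phase $j$ *unfinished* if $y_0\notin S_{j+1}$.

In an unfinished phase, the unfiltered turn ensures $i_{j+1}<i_j$. Consider the segment of the path from time $i_{j+1}-1$ to time $i_j$. Each move belongs to at most two such segments, so at most $2r$ segments contain a blocked move.

On every other segment, (5) shows that $u_j$ rises from below $1/n$ to $1$. Hence $\ell(1-1/n)\le i_j-i_{j+1}+1+\Phi_j$, which implies

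$$(1-\varepsilon)\ell\le i_j-i_{j+1}+\Phi_j.$$

The number $F$ of unfinished phases is therefore at most $2r+(\tau+\Phi)/((1-\varepsilon)\ell)$. It follows that

$$(F+1)(t+1)\le3\ell(1+r)+(1+6\varepsilon)(\tau+\Phi).$$

If $F<B$, the deployed policy succeeds by turn $(F+1)(t+1)$, except with probability $n^{-3}$. It then earns at least $H-(F+1)(t+1)$. If $F=B$, this quantity is negative, so the same lower bound holds. The comparator earns at most $H-\tau$.

Taking expectations, the loss on these paths is at most $(3+6+2)\varepsilon H$. The excluded paths and the failures contribute at most $\varepsilon H$. ∎

### B.3 Proof of Theorem 4

**The instance.** Partition $(H+1)D$ states into levels $0,\dots,H$ of size $D$, with level $0$ equal to $G$. The partition of the incorrect states is uniformly random, and $L(y)$ denotes the level of $y$. We will let $D\to\infty$.

Let $\mu$ give mass $1/2$ to level $0$ and $1/(2H)$ to each other level, uniformly within levels. Set

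$$\rho=32\varepsilon\,\mu+(1-32\varepsilon)\,\mu(\cdot\mid G),\qquad\alpha=128\varepsilon/C\le1.$$

From a positive level, the base model moves down with probability $\alpha(1-\eta)/2$ and up with probability $\alpha(1+\eta)/2$. The upward move is suppressed at level $H$. From level $0$ it moves up with probability $\alpha(1+\eta)/(2H)$. Otherwise the level is unchanged. The new state is uniform in its level.

Adjacent levels exchange $M$-masses $\alpha(1\pm\eta)/(4H)$. Hence

$$\kappa^2=\tfrac\alpha2\big(1-\sqrt{1-\eta^2}\big)\le64\eta^2\varepsilon/C,\qquad\bar\kappa=\log\tfrac{1+\eta}{1-\eta}\le3\eta.$$

The comparator moves to a uniform state one level down until it reaches $G$, and then stays in $G$. It has $R=0$. It crosses each pair of adjacent levels with probability at most $16\varepsilon=CH\cdot\alpha/(8H)$, so Assumption 1 holds.

When $\varepsilon=1/32$ and $C=4$, we have $\rho=\mu$ and $\mu P^h\ge\mu/2$ for $h\le H$. The comparator's state law is at most $2\mu$, and its moves have base probability at least $1/4$. This verifies the ratios quoted in Section 4.2.

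**A tail bound.** For an unconstrained level increment $\xi$ and $s\in(0,1]$,

$$\varphi(s):=\mathbb Ee^{-s\xi}=1+\alpha(\cosh s-1-\eta\sinh s)\le e^{\alpha s^2}.$$

Moreover, $\varphi(\eta)\le1$. If the level falls by $\Delta$ within $T$ steps, then some window of unconstrained increments has sum at most $-\Delta$. A union bound over the start of the window and the maximal inequality bound this probability by

$$T\max\{1,\varphi(s)\}^Te^{-s\Delta}.\tag{6}$$

Choose $s=\max\{\eta,\sqrt{\log n/(\alpha m)}\}\le1/2$ and $d=\lceil64\log n/s\rceil$. Then $\max\{1,\varphi(s)\}^m\le n$ and $Kd\le H/8$.

**One round reveals at most $d$ levels.** Fix the learner's randomness. Suppose its transcript is a function of the level sets $0,\dots,k$ only. Let $Z$ be the union of the remaining levels.

For each query, define a *blurred process* on pairs (level, state). It follows the same rules as the queried policy, except that a proposal in any level above $k$ has its state drawn uniformly from $Z$. Its value functions $\widetilde V_i(x,y)$ depend only on the level sets $0,\dots,k$.

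Given those sets, each remaining level is a uniform $D$-subset of $Z$. We use Hoeffding's inequality for sampling without replacement. For a fixed function bounded by $c$, its means over such a level and over $Z$ differ by more than $D^{-1/4}$ with probability at most $2e^{-\sqrt D/(2c^2)}$.

Apply this, for every query and all $i,x,y$, to the functions

$$z\mapsto w_0(y,z),\qquad z\mapsto w_1(y,z),\qquad z\mapsto w_1(y,z)\big(r_i(y,z)+\widetilde V_i(x,z)\big),$$

where $w_0,w_1$ are the weights of turn $i$. There are polynomially many such functions in $D$, and every normalizer is at least $\zeta$. Backward induction on $i$ shows that, with probability $1-o(1)$,

$$\max_{i,y}\big|V_i(y)-\widetilde V_i(L(y),y)\big|=o(1).\tag{7}$$

Let $\widetilde V_i(\infty,y)$ be the value when every proposal is uniform on $Z$. While the level is at least $k+2$, the blurred states evolve exactly as in that process. Each accepted proposal changes the level by an independent base step. By (6), for $x>k+d$,

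$$\big|\widetilde V_i(x,y)-\widetilde V_i(\infty,y)\big|\le2m^2ne^{-sd}<\delta/2.$$

The oracle returns $\widetilde V_i(L(y),y)$ if $L(y)\le k+d$, and $\widetilde V_i(\infty,y)$ otherwise. This answer depends only on the level sets $0,\dots,k+d$.

By (7), all answers in all $K$ rounds satisfy (U) with probability $1-o(1)$. Replacing any invalid answer by the exact one gives a valid oracle, and changes the outcome with probability $o(1)$.

**The final policy.** By induction, the output depends only on the level sets up to $Kd\le H/8$. Apply (7) to its probability of reaching $G$, for each possible initial state.

From a level in $(H/4,H/2]$, the blurred process must fall by at least $H/8$ before its weights can bias a step. By (6), this happens within $Km$ turns with probability at most $n^{2-63K}$. Using $s=1/16$ in (6), it happens within $H$ turns with probability at most $He^{-H/256}\le n^{-3}$, because $H\ge8d$.

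For large $D$, some fixed partition therefore makes the learner fail from these levels with probability at least $1/2$. These levels have $\rho$-mass $4\varepsilon$, which gives the accuracy bound. The comparator is optimal from every state and earns at least $H/2$ from these levels, which gives the bound on $\mathcal J$. ∎

### B.4 Proofs for Supporting Lemmas

We use one elementary fact. If nonzero nonnegative measures $\nu,\nu'$ are normalized, their total variation distance is at most $\|\nu-\nu'\|_1/\|\nu\|_1$.

**Proof of Lemma 1.** Reweighting $\sigma$ by the exact $W_i$ conditions it on ending in $A$. Started at $y$, the conditioned state at time $i-1$ has density $W_{i-1}(y_{i-1})/W_0(y)$ relative to $\sigma$. At that state, the exact and approximate kernels differ in total variation by at most

$$\mathbb E_\sigma\big[\,|\widetilde W_i-W_i|(y_i)\mid y_{i-1}\big]\big/W_{i-1}(y_{i-1}).$$

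Coupling the two chains turn by turn gives

$$W_0(y)\,\Pr\nolimits_y(\text{the reweighted policy misses }A)\le\sum_{i\ge1}\mathbb E_{\sigma,y}|\widetilde W_i-W_i|(y_i).\tag{8}$$

Clipping adds at most $\delta$ to each error.

Under (U), take $N=\varnothing$. Every $y\in S_{j+1}$ has $W_0(y)\ge n^{-7}$, so by (8) each iteration adds at most $2n^8\delta$ to the failure probability. This proves part 1. Part 2 follows from the threshold in step 5.

Under (D), $\sigma$ has at most $n^2$ turns. Add $|\widehat W_0-W_0|(y)$ to the right side of (8). The resulting quantity has $\mu$-mean at most $3n^2\delta$. Let $N$ be the set of incorrect states where it exceeds $n^{-10}$ in some iteration. Then $\mu(N)\le3n^{-7}\le n^{-6}$.

Both parts are trivial on $G$, so take $y\notin N\cup G$ and induct on $j$. If $y\in S_j$, then $W_0(y)\ge1/2$. If $y$ is newly added, then $W_0(y)\ge n^{-7}$. In both cases (8) gives part 1. Under the hypothesis of part 2, the induction hypothesis gives $W_0(y)\ge n^{-5}/2$, so $\widehat W_0(y)\ge n^{-6}$. ∎

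**Proof of Lemma 2.** For an antisymmetric function $e$ on pairs,

$$\mathbb E_\mu[f\operatorname{div}e]+\tfrac12\mathbb E_M[e\nabla f]=\tfrac\ell2\,\mathbb E_M\big[(f(y)+f(z))\,e(y,z)\big].$$

The last integrand is antisymmetric, and $|M-M^\top|\le\frac{\bar\kappa}2(M+M^\top)$. Therefore

$$\Big|\mathbb E_\mu[f\operatorname{div}e]+\tfrac12\mathbb E_M[e\nabla f]\Big|\le\tfrac{\bar\kappa\ell}4\,\mathbb E_M\big[|f(y)+f(z)|\,|e|\big]\le\sqrt\beta\,\|f\|\,\|e\|.\tag{9}$$

The last step uses $\mu P\le e^{\bar\kappa}\mu$ and $\bar\kappa\ell\le\sqrt\beta\le1/2$.

For antisymmetric $h$, let $\mathcal Th$ be the solution of $\operatorname{div}(\nabla u-h)=\beta u$ outside $S$, with $u=1$ on $S$. With $\gamma=\ell^2/(\ell^2+\beta)$, this is the Bellman equation

$$u(y)=\gamma\sum_zP(y,z)\big(u(z)-h(y,z)/\ell\big),$$

so the solution exists and is unique.

Put $f=\mathcal Th-\mathcal Th'$ and $e=\nabla f-(h-h')$. Then $f=0$ on $S$, and $\operatorname{div}e=\beta f$ elsewhere. By (9),

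$$\beta\|f\|^2+\tfrac12\mathbb E_M[e\nabla f]\le\beta\|f\|^2+\tfrac14\|e\|^2.$$

Expanding $\|h-h'\|^2=\|\nabla f-e\|^2$ now gives $\|\nabla f\|\le\|h-h'\|$.

Hence $h\mapsto\nabla\mathcal T((1-\omega)\operatorname{clip}h)$ is a $(1-\omega)$-contraction, and its fixed point yields a solution of (1). At a global maximum outside $S$, equation (1) forces $u\le0$. At a global minimum outside $S$, it forces $u\ge0$. Thus $0\le u\le1$.

To estimate $\mathcal Th$ for $|h|\le1$, query $m$ turns of $P$, stopped on $S$, with rewards

$$r_i(y,z)=\tfrac12\gamma^i\,\mathbb I[y\notin S]\,\big(\mathbb I[z\in S]-h(y,z)/\ell\big).$$

Double the answer and set it to $1$ on $S$. Truncation costs at most $\gamma^m(1+\ell/\beta)\le\delta$. The total error has norm at most $3\delta$, so its gradient has norm at most $9\ell\delta$.

Start from $h=0$ and iterate $\lceil\omega^{-1}\log(1/\delta)\rceil$ times. The final gradient error is at most $\ell\delta+9\ell\delta/\omega$. ∎

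**Proof of Lemma 3.** Let $g=\psi(\nabla u)_+$, which lies in $[0,\ell]$. For $y\in U$, define

$$o(y)=\ell\sum_zP(y,z)g(y,z),\qquad b(y)=\frac{\beta u(y)}{o(y)},\qquad\sigma(y,z)=\frac{\ell P(y,z)g(y,z)}{o(y)}.$$

Equation (1) says $o(y)=\beta u(y)+\ell\sum_zP(y,z)g(z,y)$. Hence $\beta/n\le o\le\ell^2$ and $0<b\le1$ on $U$. The chain $\sigma$ increases $u$, so it stays in $U$ until it is stopped on $S$.

Let $\nu=\mu o$ on $U$. For $z\in U$,

$$(\nu\sigma)(z)\le e^{\bar\kappa}\ell\sum_yM(z,y)g(y,z)=e^{\bar\kappa}(1-b(z))\,\nu(z)\le e^{\bar\kappa-b(z)}\nu(z).$$

Iterate this inequality, using $\mu\le n\nu/\beta$ on $U$ and $t\bar\kappa\le1$. For $k<t$ and $z\in U$, we obtain

$$\sum_{y\in U}\mu(y)\,\mathbb E_{\sigma,y}\Big[e^{b(y_1)+\dots+b(y_k)}\,\mathbb I[y_k=z]\Big]\le\frac{3n}\beta\,\nu(z).\tag{10}$$

Consider three bad events during the first $t\le2\ell$ turns. We bound their probabilities integrated against $\mu$ on $U$, using (10), $66\ell^3/\beta\le n$ and $1/\omega\le n^2$.

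1. *The sum of $b$ along the path exceeds $7\log n$.* Markov's inequality gives the bound $(3tn/\beta)\,\ell^2n^{-6}\le n^{-4}$.
2. *The path enters $S\cap N$.* The bound is $(3tn/\beta)\,\ell^2(\mu P)(N)\le n^{-4}$.
3. *A stepwise maximal coupling of $\sigma$ and $\widehat\sigma$ fails.* At $y$, the kernels differ by at most $\ell\big(\sum_zP(y,z)|\widehat g-g|(y,z)+\delta\big)/o(y)$. Since $\psi$ is 1-Lipschitz, Lemma 2 gives the bound $(3tn/\beta)\,\ell\cdot11\ell\delta/\omega\le n^{-4}$.

Outside a set of starting states of mass at most $12n^{-4}$, these events have total probability at most $1/4$.

It remains to count the moves of $\sigma$. Call a move $(y,z)$ *slow* if $0<\nabla u\le1$ and $u(z)\le2u(y)$. Every other move raises $u$ by more than $1/\ell$ or doubles it. There are at most $\ell+\log_2n\le(1+\varepsilon)\ell$ of those.

Let $q(y)$ be the probability of a slow move from $y$, and let $d(y)$ be the expected increase of $\log u$. On slow moves, $g=\omega\nabla u$, and $\log u$ rises by at least $\nabla u/(2\ell u(y))$. By Cauchy–Schwarz, with $o,u,q,b$ evaluated at $y$,

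$$d\ge\frac\omega{2ou}\sum_{z\text{ slow}}P(y,z)\,\nabla u(y,z)^2\ge\frac\omega{2ou}\Big(\frac{qo}{\ell\omega}\Big)^2=\frac{\beta q^2}{2\ell^2\omega b}.$$

Stop the path on $S$, at time $t$, or just before the sum of $b$ exceeds $7\log n$. Up to this time $\mathbb E\sum d\le\log n$, since $u$ stays in $[1/n,1]$. A second application of Cauchy–Schwarz gives

$$\mathbb E\sum q\le\ell\sqrt{2\omega/\beta}\,\sqrt{\log n\cdot7\log n}\le\varepsilon\ell/4.$$

With probability at least $3/4$, there are at most $\varepsilon\ell$ slow moves, and hence at most $(1+2\varepsilon)\ell<t$ moves in all. If no bad event occurs either, the path has stopped in $S\setminus N$. ∎

**Proof of Lemma 4.** Let $\Psi=\psi(\nabla u)$. Write $\mathbb E_M|\Psi|=X+Y$, where $X$ comes from pairs with $|\nabla u|\le1$ and $Y$ from the rest. Then

$$\mathbb E_M(|\nabla u|-1)_+\le Y\le\mathbb E_M[\Psi\nabla u].$$

Apply the first inequality of (9) with $f=1-u$ and $e=\Psi$. Together with (1), it gives

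$$\tfrac12\mathbb E_M[\Psi\nabla u]\le\beta\,(\mu(U)+1/n)+\tfrac14(X+Y).$$

Therefore $Y\le4\beta(\mu(U)+1/n)+X$.

Consider a pair with $|\nabla u|\le1$ and no endpoint in $U$. Either both endpoints are in $S$, or both have $u<1/n$. In both cases $|\nabla u|\le\ell/n$. Pairs with an endpoint in $U$ have $M$-mass at most $3\mu(U)$. Hence $X\le\omega(3\mu(U)+\ell/n)$, and $3\omega\le\beta$ completes the proof. ∎
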